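# Nearest Neighbor Classification under Selective Sampling with Noisy Labels: Exact Conditions for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $k_n$-nearest neighbor rule when noisy labels are requested by an arbitrary adaptive strategy that queries the $t$-th point with probability at least $\pi_t$. Put $S_n=\pi_1+\dots+\pi_n$. For almost everywhere continuous regression functions, the rule is consistent under all such strategies if and only if $k_n/S_n\to0$ and $k_n/\log(en/S_n)\to\infty$. Hence a suitable $k_n$ exists exactly when $S_n/\log n\to\infty$. We also find the critical constant under bounded noise and the worst-case rate of convergence.

## 1 Introduction

The nearest neighbor rule goes back to Fix and Hodges (1951), and its asymptotic risk was analyzed by Cover and Hart (1967). Stone (1977) proved that a vote among $k_n$ neighbors attains the Bayes risk in $\mathbb R^d$ whenever $k_n\to\infty$ and $k_n/n\to0$. Devroye et al. (1994) showed that the convergence is then almost sure. These results concern training points that are independent and all labeled.

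When labels are expensive, it is common to request only some of them. In selective sampling, unlabeled points arrive one at a time, and a sampler decides which ones to query in the light of the labels it has seen (Cohn et al., 1994). Particular query strategies have been designed for nearest neighbor classifiers (Lindenbaum et al., 2004; Kontorovich et al., 2016). Often, however, the sampler is a heuristic, and it may abandon a region after a few misleading labels.

Dasgupta (2012) asked how an arbitrary sampler can be augmented so that the resulting nearest neighbor classifier is consistent. He required the $t$-th label to be queried with probability at least $\pi_t$, where $\sum_t\pi_t=\infty$, and showed that this suffices for noiseless problems with a negligible class boundary. With noise, the identity of the nearest labeled points depends on the labels themselves. He recovered consistency in that case by also limiting the sampler's access to the labels it has requested. This leaves open whether random queries alone suffice under noise, and how many are needed.

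Other work on dependent designs does not answer the question. Kulkarni and Posner (1995) allow arbitrary design points, but the labels must be independent given the whole design. Dasgupta and So (2024) treat noiseless online prediction. Bhattacharjee et al. (2025) study noisy online prediction with adaptively generated points. They show that the $k_n$-nearest neighbor rule can fail if the points are unrestricted, and that it is consistent for suitable $k_n$ if their conditional laws are uniformly absolutely continuous. A selective sampler falls between these cases. It can use only the points that the stream offers, but it can concentrate its queries on smaller and smaller sets.

As far as we know, no necessary and sufficient condition has been given for this model. We give one for arbitrary sequences $\{\pi_t\}$ and $\{k_n\}$. Random queries suffice exactly when their expected number grows faster than $\log n$. In particular, $\pi_t=1/t$ fails for every choice of $k_n$, and even for every weighting of the neighbors by rank. Under bounded noise we locate the critical number of neighbors, including its constant. Below it, a sampler can make the rule disagree with the Bayes classifier at nearly every point while increasing the number of queries by only a constant factor.

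## 2 Problem setup

Let $(X_t,Y_t)$, $t\ge1$, be independent copies of $(X,Y)$. Here $X$ has law $\mu$ on a separable metric space, $Y\in\{0,1\}$, and $\eta(x)=P(Y=1\mid X=x)$. We call $(\mu,\eta)$ a *problem*. Fix numbers $\pi_t\in[0,1]$, not all zero and not necessarily monotone. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of the data.

At time $t$, a *sampler* chooses $q_t\in[\pi_t,1]$ as a measurable function of $X_1,\dots,X_t$, of $U_1,\dots,U_{t-1}$, and of the labels queried earlier. It sees $Y_t$ if $Q_t:=1\{U_t\le q_t\}$ equals one. This describes, in law, every strategy whose conditional query probability is at least $\pi_t$. The point $X_t$ is *forced* if $U_t\le\pi_t$, and forced points are always queried. The *passive* sampler uses $q_t=\pi_t$.

The quantities that govern the results are

$$S_n=\sum_{t=1}^n\pi_t,\qquad \Lambda_n=\log\frac{en}{S_n}\ge1. \tag{1}$$

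We consider only $n$ with $S_n>0$. Logarithms are natural.

For a classifier $g$, let $R(g)$ be its error probability on a new pair $(X,Y)$. Let $g^*=1\{\eta>1/2\}$ and $R^*=R(g^*)$. If $g_n=1\{\eta_n>1/2\}$ for an estimate $\eta_n$, then

$$R(g_n)-R^*=\int|2\eta-1|\,1\{g_n\ne g^*\}\,d\mu\le2\int|\eta_n-\eta|\,d\mu. \tag{2}$$

**Definition.** For a given problem and sampler, $\{g_n\}$ is *consistent* if $ER(g_n)\to R^*$. It is *strongly consistent* if $R(g_n)\to R^*$ almost surely.

Section 3 describes the rule and states the exact conditions for consistency. Section 4 constructs the samplers behind the lower bounds and derives the critical constant and the rate. Section 5 treats two variants of the rule.

## 3 The nearest neighbor rule

Let $\{k_n\}$ be positive integers. At time $n$, a point $x$ is classified as follows.

- **Step 1. Rank.** Order $X_1,\dots,X_n$ by distance from $x$. Break ties with uniform tags $V_1,\dots,V_n$ that are independent of each other and of everything else.
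- **Step 2. Average.** Let $\eta_n(x)$ be the sum of the labels of the first $k_n$ queried points, divided by $k_n$. If fewer points were queried, the missing labels count as zero.
- **Step 3. Vote.** Put $g_n(x)=1\{\eta_n(x)>1/2\}$.

When $n$ is clear, we write $k,S,\Lambda$ for $k_n,S_n,\Lambda_n$.

### 3.1 Consistency of the rule

**Assumption 1.** The function $\eta$ is continuous at $\mu$-almost every point.

**Theorem 1.** *The following statements are equivalent.*

*(i) The sequences satisfy*

$$\frac{k_n}{S_n}\to0\qquad\text{and}\qquad\frac{k_n}{\log(en/S_n)}\to\infty. \tag{3}$$

*(ii) The rule is consistent for every sampler and every problem satisfying Assumption 1.*

*(iii) The rule is strongly consistent for every sampler and every problem on a Euclidean space that satisfies Assumption 1 and in which $\mu$ has a density.*

*(iv) The rule is consistent for every sampler whenever $\mu$ is uniform on $[0,1]$ and $\eta$ is Lipschitz.*

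*A sequence $\{k_n\}$ with these properties exists if and only if $S_n/\log n\to\infty$.*

*Proof.* See Appendices A.1 and A.2. The argument uses Lemma 1 and Theorem 2 below. ∎

If $S_n/n$ is bounded away from zero, (3) reduces to Stone's conditions. In every other case, Assumption 1 cannot simply be dropped: no choice of $k_n$ works for all measurable $\eta$ (Appendix A.4).

### 3.2 Number of labels in a small neighborhood

Fix $x$, and let $A_j$ be the set of indices of the $j$ nearest points among $X_1,\dots,X_n$, whether queried or not. For an index set $A$, put

$$K(A)=\sum_{t\in A}Q_t,\qquad D(A)=\sum_{t\in A}Q_t\,(Y_t-\eta(X_t)).$$

Suppose $6k\le S$, and let $M=\lceil6kn/S\rceil$. Then $M\le n$ and $M\le7kn/S$. The expected number of forced points in $A_M$ is at least $6k$. By inequality (10) in Appendix A.5, the event $E_x=\{K(A_M)\ge k\}$ satisfies

$$P(E_x^c)\le e^{-2k}. \tag{4}$$

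On $E_x$, let $j^*\le M$ be the first $j$ with $K(A_j)=k$. Then

$$|\eta_n(x)-\eta(x)|\le\frac{|D(A_{j^*})|}{k}+\omega_n(x),\qquad \omega_n(x):=\max_{t\in A_M}|\eta(X_t)-\eta(x)|. \tag{5}$$

The sets $A_j$ do not depend on the labels, but the index $j^*$ does. The next lemma bounds the cost of this dependence.

**Lemma 1.** *If $6k\le S$, then for every problem, every sampler and every $x$,*

$$E(\eta_n(x)-\eta(x))^2\le2E\,\omega_n(x)^2+\frac{500\,\Lambda}{k}.$$

*Proof.* See Appendix A.3. ∎

## 4 The search method

We now construct samplers that place batches with unusually many ones close to the test points. Ordering labels by a binary search is an old device (Littlestone, 1988), and Ben-David et al. (2009) apply it to blocks of random labels. Related constructions appear in Haghtalab et al. (2021) and Bhattacharjee et al. (2025). Here the search must work with the points offered by the stream and must tolerate the forced queries. To reach the exact constant, we also allow many trials at each level.

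A *site* consists of a test region $T$, a zone $\Gamma$, and disjoint boxes $C_1,\dots,C_H$ of equal mass $v>0$. For every $x\in T$ we require that:

- if $i<j$, every point of $C_j$ is strictly closer to $x$ than every point of $C_i$;
- every point that is at least as close to $x$ as some point of $C_1$ belongs to $\Gamma$.

A *layout* is a finite family of sites with disjoint test regions, in which no zone meets a box of another site. We use two layouts for the uniform distribution. In both, $J$ is a positive integer and $h=1/J$.

*Layout A, on $[0,1]$.* Fix $0<\delta<1/3$ and divide $[0,1]$ into $J$ equal intervals. In $(0,h)$, divide $(0,\delta h)$ into $H$ equal open boxes, numbered from left to right. Take $T=(\delta h,(1-\delta)h/2)$ and $\Gamma=(0,(1-\delta)h)$. This is a site, because $(0,2x)\subset\Gamma$ for $x\in T$. Add its reflection about $h/2$, and translate both sites to the other intervals. Then $v=\delta h/H$ and $\mu(\Gamma)\le h$. The test regions have total mass $1-3\delta$.

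*Layout B, on $[0,1]^d$.* Divide the cube into $J^d$ cells of side $h$. Each cell carries one site, whose zone is the interior of the cell. With the origin at the center of the cell and $r=h/(13d)$, take

$$T=2re_1+[0,r]^d,\qquad C_i=\frac{(i-1)r}{H}\,e_1+\Big[0,\frac{r}{3dH}\Big]^d.$$

For $x\in T$, the function $z\mapsto\|x-ze_1\|$ has derivative at most $-1/\sqrt d$ on $[0,r]$. The boxes have diameter $r/(3\sqrt dH)$, so the first requirement holds. Every box lies within $3r\sqrt d$ of $x$, and $3r+3r\sqrt d<h/2$, so the second holds as well. Here $v=(h/(39d^2H))^d$ and $\mu(\Gamma)=h^d$. The test regions have total mass $(13d)^{-d}$.

The search has a threshold $a\in(0,1]$ and positive integer parameters $L,m,b$, with $Lb\le k$ and $H=(2m)^L$. To *collect* a point from a box means to wait for the next $X_t$ in that box and set $q_t=1$. During the times $n_0<t\le n$, the sampler runs the following search at all sites in parallel. It uses $q_t=\pi_t$ for every point that is not collected.

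- **Step 1. Start.** Declare all $H$ boxes active.
- **Step 2. Split.** Divide the active boxes, in order, into $2m$ consecutive groups of equal size.
- **Step 3. Try batches.** For $i=1,2,\dots$, collect $b$ points from the first box of group $2i$. Accept this batch if its labels sum to at least $ab$, or if $i=m$. Otherwise reject it and go to the next $i$.
- **Step 4. Descend.** If batch $i$ was accepted, keep only group $2i-1$ active. Return to Step 2 until $L$ batches have been accepted.
- **Step 5. Fill.** One active box remains. Collect $k$ points from it, and make no use of their labels.

Suppose $\eta\equiv p$. Among $m$ independent $\mathrm{Bin}(b,p)$ variables, let $Z$ be the first that is at least $ab$, or the last if there is none.

**Lemma 2.** *Let $\eta\equiv p$, and let the sampler be arbitrary up to time $n_0$. For each site there are independent copies $Z_1,\dots,Z_L$ of $Z$ and an event $G$ with*

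$$P(G^c)\le\exp\Big\{(m+1)k-\frac{(n-n_0)v}{2}\Big\}+\frac{(n_0+S)\,\mu(\Gamma)}{k-Lb+1}, \tag{6}$$

*on which the following holds. The search ends by time $n$, and its accepted batches have label sums $Z_1,\dots,Z_L$. For every $x\in T$, the $k$ nearest queried points lie in $\Gamma$, include all accepted points of the site, and include no rejected point.*

*Proof.* To define the $Z_l$, let the search continue beyond time $n$ if necessary. A point is collected before its label is seen, so the collected labels are independent Bernoulli$(p)$ variables. The accepted sums are therefore independent copies of $Z$.

The search needs at most $Lmb+k\le(m+1)k$ points. Until it ends, it collects a point at each time with conditional probability $v$. By (10), the first term of (6) bounds the probability that it is unfinished at time $n$.

Let $N$ count the points among $X_1,\dots,X_n$ that lie in $\Gamma$ and either arrived by time $n_0$ or were forced. By Markov's inequality, the second term of (6) bounds $P(N>k-Lb)$. Let $G$ be the event that the search is finished and $N\le k-Lb$.

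At each level, the final box belongs to group $2i-1$, where $i$ is the accepted trial. The accepted batch lies in group $2i$, and the rejected batches lie in groups $2,4,\dots,2i-2$. Seen from $x\in T$, all accepted points therefore come before the $k$ filling points, and these come before all rejected points. Hence the $k$ nearest queried points lie in $\Gamma$, and none of them is rejected.

Finally, a queried point ranked before an accepted point lies in $\Gamma$, so it is either accepted or counted by $N$. Every accepted point thus has rank at most $Lb+N\le k$ among the queried points. ∎

### 4.1 The critical number of neighbors

**Assumption 2.** For a given $0<\gamma<1/2$, we have $|\eta(x)-1/2|\ge\gamma$ for all $x$.

Let $\mathrm{kl}(a,p)$ be the relative entropy between Bernoulli laws, and put

$$I=I(\gamma)=\mathrm{kl}(1/2,\,1/2-\gamma)=-\tfrac12\log(1-4\gamma^2).$$

**Theorem 2.** *Suppose $k_n\to\infty$ and $k_n/S_n\to0$.*

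*(a) If $\liminf k_n/\Lambda_n>1/I(\gamma)$, the rule is consistent for every sampler and every problem satisfying Assumptions 1 and 2.*

*(b) Suppose $\liminf k_n/\Lambda_n<1/I(\gamma)$. Let $\mu$ be uniform on $[0,1]$ and $\eta\equiv1/2-\gamma$. For every $\epsilon>0$ there are a sampler and a constant $C$ such that, for infinitely many $n$,*

$$P(g_n(X)\ne g^*(X))\ge1-\epsilon\qquad\text{and}\qquad E\sum_{t\le n}Q_t\le CS_n.$$

**Proof of Theorem 2.** Write $p=1/2-\gamma$.

(a) Let $x$ be a continuity point of $\eta$ in the support of $\mu$. Almost every $x$ is of this kind, since the space is separable. Suppose $\eta(x)\le p$. By Assumption 2, $\eta\le p$ on a ball around $x$. Since $M/n\to0$, this ball contains all points indexed by $A_M$ with probability tending to one.

Take $e^\lambda=(1-p)/p$. Whenever $\eta(X_t)\le p$,

$$E\big[e^{\lambda(Y_t-1/2)}\mid X_t\big]\le2\sqrt{p(1-p)}=e^{-I}.$$

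Apply inequality (11) of Appendix A.6 to the factors $e^{\lambda(Y_t-1/2)+I}$, $t\in A_j$. It shows that, when these points lie in the ball, the event

$$\Big\{K(A_j)=k,\ \sum_{t\in A_j}Q_tY_t\ge k/2\Big\}$$

has conditional probability at most $e^{-kI}$. Summing over $j\le M$ and using (4),

$$P(\eta_n(x)\ge1/2)\le o(1)+e^{-2k}+7k\,e^{\Lambda-kI}\to0.$$

If $\eta(x)\ge1-p$, the same argument gives $P(\eta_n(x)\le1/2)\to0$. Dominated convergence and (2) prove (a).

(b) Restrict $n$ to a subsequence on which $k\le c\Lambda$, where $cI<1$. On it, $\Lambda\to\infty$. Choose $a\in(1/2,1)$ with $c\,\mathrm{kl}(a,p)<1$, and then $\theta\in(0,1)$ with $(1-\theta)^2a>1/2$. Put

$$u_b=P(\mathrm{Bin}(b,p)\ge ab),\qquad m=\lceil\log(1/\theta)/u_b\rceil.$$

By Cramér's theorem, $-b^{-1}\log u_b\to\mathrm{kl}(a,p)$. We can therefore fix $b$ so large that $\kappa:=c\log(2m)/b<1$. All $m$ trials fall below $ab$ with probability at most $\theta$, so $EZ\ge(1-\theta)ab$.

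Fix $n_0$ and $\delta\in(0,1/5)$. Use Layout A with

$$L=\lfloor(1-\theta)k/b\rfloor,\qquad J=\lceil S/(\delta\theta k)\rceil.$$

Then $H=(2m)^L\le e^{\kappa\Lambda}$. For large $n$,

$$\frac{nv}{k}=\frac{n\delta}{JHk}\ge\frac{\delta^2\theta}{2e}\,e^{(1-\kappa)\Lambda}\to\infty.$$

Thus the first term of (6) tends to zero. The second is at most $\delta(1+n_0/S)=\delta+o(1)$. By the law of large numbers, $k^{-1}\sum_lZ_l$ converges in probability to

$$(1-\theta)EZ/b\ge(1-\theta)^2a>1/2.$$

On $G$ we have $\eta_n(x)\ge k^{-1}\sum_lZ_l$ for all $x\in T$. The test regions have mass $1-3\delta$, so $P(g_n(X)=1)\ge1-5\delta$ for all large $n$ in the subsequence. On the other hand, $g^*\equiv0$.

This holds for every $n_0$, whatever the sampler did earlier. Starting from $n_0=0$, choose $n_1<n_2<\cdots$ in the subsequence, each large enough for the bound above and with $S_{n_i}\ge n_{i-1}$. During $(n_{i-1},n_i]$, run the searches designed for time $n_i$. This defines a single sampler. Its expected number of queries by time $n=n_i$ is at most

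$$n_{i-1}+S+2J(m+1)k=O(S).$$

Taking $\delta\le\epsilon/5$ completes the proof. ∎

The constant $1/I$ is the one in the law of Erdős and Rényi (1970) for the longest stretch of coin tosses with an atypical average. Here $n/S_n$ plays the role of the number of tosses.

### 4.2 Rates of convergence

Let $\mu$ be uniform on $[0,1]^d$ and let $0<\alpha\le1$. Denote by $\mathcal E(n,k)$ the supremum of $E\int(\eta_n-\eta)^2d\mu$ over all samplers and all $\eta$ satisfying $|\eta(x)-\eta(y)|\le\|x-y\|^\alpha$.

**Theorem 3.** *For all $n$, $k$ and $\{\pi_t\}$, up to positive factors depending only on $d$ and $\alpha$,*

$$\mathcal E(n,k)\asymp\min\Big\{1,\ \Big(\frac k{S_n}\Big)^{2\alpha/d}+\frac{\Lambda_n}{k}\Big\}.$$

*Consequently, $\inf_k\mathcal E(n,k)\asymp\min\{1,(\Lambda_n/S_n)^{2\alpha/(2\alpha+d)}\}$.*

**Proof of Theorem 3.** *Upper bound.* The bound is trivial if $6k>S$. Otherwise, let $\rho$ be the distance from $x$ to the $M$-th nearest point of the stream. The ball of radius $\rho$ around $x$ has mass at least $(\rho/\sqrt d)^d$. This mass is a uniform order statistic, with second moment

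$$\frac{M(M+1)}{(n+1)(n+2)}\le2(7k/S)^2.$$

Jensen's inequality gives $E\omega_n(x)^2\le E\rho^{2\alpha}=O((k/S)^{2\alpha/d})$. Now apply Lemma 1.

*Lower bound for the first term.* Use the passive sampler. Divide the cube into cells of side $h=1/\lceil(4S/k)^{1/d}\rceil$. Let $\phi_j(x)$ be one half of the $\alpha$-th power of the distance from $x$ to the complement of cell $j$ in $\mathbb R^d$. Its maximum is $\Delta=(h/2)^\alpha/2$. For independent random signs $\sigma_j$, the function $\eta=1/2+\sum_j\sigma_j\phi_j$ belongs to the class.

Given the design, the tags and the queries, the bias at $x$ is an affine function of the signs. The coefficient of $\sigma_j$ is

$$c_j=\frac1k\sum_t\phi_j(X_t)-\phi_j(x),$$

where the sum runs over the neighbors used. The first part has expectation at most $\Delta Sh^d/k\le\Delta/4$. On a fraction at least $2^{-d}$ of cell $j$ we have $\phi_j(x)\ge\Delta/2$. There the mean squared error, averaged over the signs, is at least $Ec_j^2\ge\Delta^2/16$. Hence $\mathcal E(n,k)$ is at least a constant times $\min\{1,(k/S)^{2\alpha/d}\}$.

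*Lower bound for the second term.* We may now assume $6k\le S$, and we need a lower bound of order $\min\{k,\Lambda\}/k$. Take $\eta\equiv1/2$. If the passive sampler supplies $l\le k$ neighbors, the conditional mean squared error is

$$\frac{l+(k-l)^2}{4k^2}\ge\frac1{4k}.$$

Let $L$ be the largest integer satisfying

$$L\le k/2,\qquad 192\,(78d^2)^d\,4^{dL}\le n/S. \tag{7}$$

By maximality, $\min\{k,\Lambda\}\le C_d\max\{L,1\}$ for a constant $C_d$. The passive bound therefore suffices if $L<400$.

If $L\ge400$, use Layout B with

$$n_0=0,\quad m=2,\quad a=1/2,\quad b=\lfloor k/(2L)\rfloor,\quad J=\lceil(16S/k)^{1/d}\rceil.$$

Then $S\mu(\Gamma)\le k/16$, and (7) gives $nv\ge12k$. By (6), $P(G^c)\le e^{-3k}+1/8<1/4$.

A sum of $b$ independent random signs has second moment $b$ and fourth moment at most $3b^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{b/3}$. It follows that

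$$E(Z-b/2)=E(\mathrm{Bin}(b,1/2)-b/2)_+\ge\sqrt b/7.$$

Also $E(Z-b/2)^2\le b/2$, since $Z$ is one of two binomial variables. By Chebyshev's inequality, $\sum_l(Z_l-b/2)\ge L\sqrt b/14$ with probability at least $1-98/L\ge3/4$.

Condition on all $X_t,U_t,V_t$ and on all batch labels collected by time $n$. This determines $G$, the queries and the neighbors. The other labels were never used by the sampler, so they remain fair. On $G$, for $x\in T$, Lemma 2 shows that the conditional mean of $\eta_n(x)-1/2$ is $k^{-1}\sum_l(Z_l-b/2)$. Since $b\ge k/(4L)$,

$$E(\eta_n(x)-1/2)^2\ge\frac12\cdot\frac{L^2b}{196k^2}\ge\frac{L}{1568\,k}.$$

Integrating over the test regions proves the bound. The last assertion follows by balancing the two terms. ∎

### 4.3 Effects of the query probabilities

The first part of (3) keeps the vote local, and the second protects it from adaptive selection. Reducing the query probabilities tightens both requirements.

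1. Let $\pi_t=1/t$. Then $S_n\sim\Lambda_n\sim\log n$, and no $k_n$ satisfies (3). If instead $\pi_t\sim(\log t)^\beta/t$ with $\beta>0$, the admissible sequences are exactly those with $\log n\ll k_n\ll(\log n)^{1+\beta}$.

2. Let $\pi_t=t^{-\beta}$ with $0<\beta<1$. The admissible range is $\log n\ll k_n\ll n^{1-\beta}$. Under Assumption 2, the transition occurs at $k_n=\beta\log n/I(\gamma)$. This is about $2\beta\log n$ when labels are flipped with probability $0.1$, and about $49\beta\log n$ when they are flipped with probability $0.4$.

3. Let $\pi_t=1/\log(t+2)$. The range is $\log\log n\ll k_n\ll n/\log n$. Even with such slow decay, $k_n\to\infty$ is not enough to average out the noise.

## 5 Other nearest neighbor rules

A *weighted rule* predicts 1 when $\sum_iw_{n,i}Y_{(i)}(x)>1/2$. Here $Y_{(i)}(x)$ is the label of the $i$-th nearest queried point, or zero if there is none. The weights are deterministic, nonnegative, and sum to one. This freedom does not lower the number of random queries needed.

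**Theorem 4.** *If $\liminf S_n/\log n<\infty$, then every weighted rule is inconsistent for some sampler and some Lipschitz $\eta$, with $\mu$ uniform on $[0,1]$.*

**Proof of Theorem 4.** Put $k=\lfloor(\log n)/4\rfloor$. Restrict $n$ to a subsequence on which $S\le Ck$, where $C\ge1$.

Suppose first that $\sum_{i\le k}w_{n,i}\le1/2$ infinitely often along it. Use the passive sampler and a tent function $\eta$ of height one supported on $[0,s]$, where $s=1/(4C)$. With probability at least $1/2$, at most $k$ forced points lie in $[0,2s]$. In that case, for every $x\in[0,s]$, all queried labels equal to one have rank at most $k$, so the rule predicts zero. By (2), it is inconsistent.

Otherwise $\sum_{i\le k}w_{n,i}>1/2$ infinitely often along the subsequence. Take $\eta\equiv1/4$ and Layout A with

$$\delta=1/6,\quad J=\lceil\log^2n\rceil,\quad L=1,\quad b=k,\quad a=1,\quad m=5^k.$$

Then $v=1/(12J5^k)$ and $25^k\le n^{0.81}$, so both terms of (6) tend to zero for fixed $n_0$. Moreover, $P(Z_1\ne k)\le\exp(-(5/4)^k)$. At each point of a set of mass $1/2$, the $k$ nearest labels are therefore all equal to one with probability tending to one, and the rule then predicts 1. Joining successive stages as in Theorem 2 gives a single sampler under which the rule is inconsistent. ∎

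The logarithm disappears if the neighborhood is chosen from the unlabeled stream, as in the estimator that Yang and Zhu (2002) used for bandits with covariates. Let $\tilde\eta_n(x)$ be the average of all queried labels in $A_M$, or zero if there are none.

**Proposition 1.** *If $6k\le S$, then for every problem and sampler,*

$$E(\tilde\eta_n(x)-\eta(x))^2\le2E\,\omega_n(x)^2+3/k.$$

*Proof.* Write $D=D(A_M)$ and $K=K(A_M)$. If $K\ge k$ and $|D|\ge uK$, then $4u|D|-2u^2K\ge2u^2k$. By (12), this event has probability at most $2e^{-2ku^2}$. Integration gives $E[(D/K)^2;E_x]\le1/k$. On $E_x$ the error is at most $|D|/K+\omega_n(x)$, and (4) completes the proof. ∎

Using this bound in place of Lemma 1, Appendix A.1 shows that $1\{\tilde\eta_n>1/2\}$ is consistent under Assumption 1 whenever $k_n\to\infty$ and $k_n/S_n\to0$. Such a choice requires only $S_n\to\infty$. In the setting of Theorem 3, $\tilde\eta_n$ attains the rate $S_n^{-2\alpha/(2\alpha+d)}$. The factor $\Lambda_n$ is thus the cost of letting the queried points determine the neighborhood.

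## 6 Conclusion

Random queries can make the ordinary nearest neighbor rule consistent under noise, with no other restriction on the sampler, exactly when their expected number grows faster than $\log n$. In the worst case, adaptive selection multiplies the usual noise term $1/k$ by a factor of order $\log(en/S_n)$, until the error is of constant order. Under bounded noise, the transition occurs at $\log(en/S_n)/I(\gamma)$ neighbors.

Theorem 2 does not decide the case in which the lower limit equals $1/I(\gamma)$, and we have not characterized data-dependent choices of $k$. The samplers in the lower bounds are designed against the rule. It would be useful to know which common heuristics, such as uncertainty sampling, produce a bias of the same order.

## Appendix

### A.1 Proof of the conditions for consistency

*(i) implies (ii).* Let $x$ be a continuity point of $\eta$ in the support of $\mu$. Since $M/n\le7k/S\to0$, every ball around $x$ contains the points indexed by $A_M$ with probability tending to one. Hence $E\omega_n(x)^2\to0$. Lemma 1, dominated convergence and (2) give consistency.

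That (i) implies (iii) is shown in A.2. Each of (ii) and (iii) implies (iv).

*(iv) implies (i).* Suppose $k\ge cS$ infinitely often, where $0<c\le1$. Let $\eta$ be a tent function of height one supported on $[0,c/4]$. Use any sampler that makes only forced queries in this interval. For those $n$ and all $x$,

$$E\eta_n(x)\le cS/(4k)\le1/4,$$

so $P(g_n(x)=0)\ge1/2$. By (2), this contradicts (iv). Thus $k_n/S_n\to0$, and in particular $S_n\to\infty$.

Next suppose $k_n\le k_0$ infinitely often. Take $\eta\equiv1/4$ and the passive sampler. For those $n$, we have $P(g_n(X)=1)\ge4^{-k_0}-o(1)$, again a contradiction. Thus $k_n\to\infty$.

Finally, suppose $\liminf k_n/\Lambda_n<\infty$. Since $I(\gamma)\to0$ as $\gamma\to0$, Theorem 2(b) applies for small $\gamma$ and contradicts (iv). This proves (3).

*Existence of $k_n$.* If (3) holds, then $\Lambda=o(S)$ and $S\to\infty$, so $\log n\le\Lambda+\log S=o(S)$. Conversely, if $S_n/\log n\to\infty$, then $k_n=1+\lfloor\sqrt{S_n\log n}\rfloor$ satisfies (3). ∎

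### A.2 Proof of strong consistency

Assume (3), and let $\mu$ have a density on $\mathbb R^d$. Take $n$ so large that $\tau=6k/S<1$. Let $B_x$ be the smallest closed ball centered at $x$ with mass $\tau$, and let $r(x)>0$ be its radius.

*Intersections of balls.* Put $f(x)=\mu\{y:B_y\cap B_x\ne\emptyset\}$. We claim that

$$\int f\,d\mu\le C\tau, \tag{8}$$

where $C$ depends only on $d$. By symmetry, it suffices to show that

$$\mathcal Y=\{y:\ r(y)\ge r(x),\ B_y\cap B_x\ne\emptyset\}$$

has mass $O(\tau)$, uniformly in $x$. We use a cone covering, as in Stone (1977).

Cover the closed ball of radius $2r(x)$ around $x$ by a bounded number of sets of diameter at most $r(x)$. Any of these sets that contains some $y\in\mathcal Y$ lies in $B_y$, and so has mass at most $\tau$.

Cover the rest of the space by a bounded number of cones with apex $x$, such that unit directions in the same cone are within distance $1/2$. Let $y\in\mathcal Y$ and $z$ lie in one cone, with $2r(x)\le\|z-x\|\le\|y-x\|$. Then

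$$\|y-z\|\le\|y-x\|-\tfrac12\|z-x\|\le\|y-x\|-r(x)\le r(y).$$

All such $z$ therefore lie in $B_y$. Letting $\|y-x\|$ increase to its supremum shows that each cone contributes mass at most $\tau$. This proves (8).

*A score for each ball.* Fix $0<\epsilon<1$. Let $N_x$ and $F_x$ be the numbers of stream points and of forced points in $B_x$. Let $A_{x,j}$ index the $\min\{j,N_x\}$ stream points nearest to $x$. Define

$$W_x=e^{k-F_x}+e^{N_x-3n\tau}+e^{-2\epsilon^2k}\sum_{1\le j\le3n\tau}\ \sum_{s=\pm1}e^{4s\epsilon D(A_{x,j})-2\epsilon^2K(A_{x,j})}.$$

If $W_x<1$, then $F_x>k$ and $N_x<3n\tau$. The $k$ nearest queried points are then the queried points of one of the sets $A_{x,j}$ in the sum, and $|D(A_{x,j})|<\epsilon k$ for that set. For almost every $x$ we have $r(x)\to0$, and $\eta$ is continuous at $x$. By the reverse Fatou lemma,

$$\limsup_n\int|\eta_n(x)-\eta(x)|\,1\{W_x<1\}\,\mu(dx)\le\epsilon.$$

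It remains to bound the mass of $\mathcal B=\{x:W_x\ge1\}$.

*Disjoint balls.* Fix $x_1,\dots,x_\ell$ whose balls are disjoint, and expand $\prod_iW_{x_i}$. In each term, the factors involving $D$ and $K$ concern disjoint index sets. By (12), their product has conditional mean at most one given all $X_t,U_t,V_t$.

Suppose the term also has $\ell_1$ factors $e^{-F_{x_i}}$ and $\ell_2$ factors $e^{N_{x_i}}$. Their product has mean

$$\prod_{t\le n}\big(1-\ell_1(1-e^{-1})\pi_t\tau+\ell_2(e-1)\tau\big)\le e^{-3k\ell_1+2n\tau\ell_2}.$$

Since $6k\le n\tau\le6ke^\Lambda$, condition (3) gives, for all large $n$,

$$E\prod_{i\le\ell}W_{x_i}\le\big(e^{-2k}+e^{-n\tau}+6n\tau e^{-2\epsilon^2k}\big)^\ell\le\Big(\frac\epsilon4\,e^{-\epsilon^2k}\Big)^\ell. \tag{9}$$

*The mass of $\mathcal B$.* Take $\ell=\lceil\epsilon^2/(8C\tau)\rceil$, and suppose $\mu(\mathcal B)\ge\epsilon$. By (8), the points of $\mathcal B$ with $f\le2C\tau/\epsilon$ have mass at least $\epsilon/2$. Choose $\ell$ such points in succession, with disjoint balls. At each step, the earlier choices exclude mass at most $(\ell-1)2C\tau/\epsilon\le\epsilon/4$. So the tuples in $\mathcal B^\ell$ with disjoint balls have $\mu^\ell$-measure at least $(\epsilon/4)^\ell$.

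Integrating (9) over all tuples with disjoint balls and applying Markov's inequality, we obtain

$$P(\mu(\mathcal B)\ge\epsilon)\le e^{-\epsilon^2k\ell}\le\exp\Big(-\frac{\epsilon^4S_n}{48C}\Big).$$

This is summable, because $S_n/\log n\to\infty$. By the Borel–Cantelli lemma, $\limsup_n\int|\eta_n-\eta|\,d\mu\le2\epsilon$ almost surely. Letting $\epsilon\to0$ and using (2) completes the proof. ∎

### A.3 A moment bound for the nearest neighbor vote

**Proof of Lemma 1.** Let $B$ be the power of two with $k\le B<2k$. Divide the ranks $1,\dots,M$ into consecutive blocks of length $B$, padding the last block with empty ranks. There are at most $\lceil6n/S\rceil\le7n/S$ blocks. We identify a set of ranks with the corresponding set of time indices.

For $z\ge1$, call a block *regular* if both of the following hold:

- the set $A$ of all ranks before the block satisfies $K(A)>k$ or $|D(A)|\le\sqrt{kz}$;
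- for each $0\le l\le\log_2B$, each of its $2^l$ dyadic sub-blocks of length $B2^{-l}$ satisfies $|D|\le\sqrt{B2^{-l}(z+l)}$.

By (13), a block fails to be regular with probability at most

$$2e^{-2z}+\sum_{l\ge0}2^{l+1}e^{-2(z+l)}\le5e^{-2z}.$$

The set $A_{j^*}$ is the disjoint union of the ranks before some block and at most one dyadic sub-block of each length. The earlier ranks contain at most $k$ queried points. If all blocks are regular, then

$$|D(A_{j^*})|\le\sqrt{kz}+\sqrt{2kz}\sum_{l\ge0}2^{-l/2}\sqrt{1+l}\le10\sqrt{kz}.$$

Here the series is at most $(1-2^{-1/2})^{-3/2}$, by the Cauchy–Schwarz inequality. Therefore

$$P\big(E_x,\ D(A_{j^*})^2>100kz\big)\le35\,(n/S)\,e^{-2z}\le13\,e^{\Lambda-2z}.$$

Bounding this probability by one for $z\le2\Lambda$ and integrating gives

$$E[D(A_{j^*})^2;E_x]\le100k\,(2\Lambda+6.5e^{-3\Lambda})\le240\,k\Lambda.$$

By (4) and (5), the mean squared error is at most $2E\omega_n(x)^2+480\Lambda/k+e^{-2k}$. ∎

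### A.4 The role of continuity

Suppose $\liminf S_n/n=0$, and let $\mu$ be uniform on $[0,1]$. We show that every $\{k_n\}$ fails for some sampler and some measurable $\eta$. By Theorem 1, we may assume (3).

Choose $n_1<n_2<\cdots$ such that $n/S\ge2^{i+8}$ and $k\le S$ at $n=n_i$. For each $i$, divide $[0,1]$ into $J=\lceil16S/k\rceil$ equal intervals, and mark a subinterval of relative length $2^{-i-1}$ in each. The union $O$ of all marked sets has mass at most $1/2$. Let $\eta=1_O$. Use $q_t=1$ on $O$ and $q_t=\pi_t$ elsewhere.

Fix $x\notin O$ and $n=n_i$. The marked part of the interval containing $x$ receives at least $6k$ points in expectation. By (10), with probability at least $1-e^{-2k}$ there are $k$ queried points within $1/J$ of $x$.

Queried points with label zero are forced. The expected number of forced points within $1/J$ of $x$ is at most $k/8$, so with probability at least $3/4$ there are fewer than $k/2$. Hence $P(g_n(x)=1)\ge1/2$, and $ER(g_{n_i})-R^*\ge1/4$ for every $i$. ∎

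### A.5 An inequality for counts

If $N$ is a sum of independent Bernoulli variables and $EN=\nu$, then $Ee^{-N}\le e^{-(1-1/e)\nu}$. Thus

$$P(N\le u)\le e^{u-\nu/2}. \tag{10}$$

The same bound holds for the number $N$ of forced points in $A_M$, with $\nu=MS/n$. Indeed, $A_M$ is a uniformly distributed subset of size $M$, independent of the $U_t$. Maclaurin's inequality for elementary symmetric means gives

$$Ee^{-N}=\binom nM^{-1}\sum_{|A|=M}\ \prod_{t\in A}\big(1-(1-e^{-1})\pi_t\big)\le\big(1-(1-e^{-1})S/n\big)^M\le e^{-\nu/2}.$$

### A.6 An inequality for adaptively queried labels

We condition on the whole design and use the fact that each query precedes its label, as in Yang and Zhu (2002). Let $\mathcal F$ be generated by all $X_t,U_t,V_t$. Given $\mathcal F$, the labels are independent, and $Q_t$ is a function of $Y_1,\dots,Y_{t-1}$.

Let $\psi_t$ be positive $\mathcal F$-measurable functions on $\{0,1\}$ with $E[\psi_t(Y_t)\mid\mathcal F]\le1$. Integrating out $Y_n,Y_{n-1},\dots,Y_1$ in turn gives

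$$E\Big[\prod_{t\le n}\psi_t(Y_t)^{Q_t}\ \Big|\ \mathcal F\Big]\le1. \tag{11}$$

By Hoeffding's lemma, for any $\mathcal F$-measurable numbers $\lambda_t$,

$$E\Big[\exp\sum_{t\le n}Q_t\Big(\lambda_t(Y_t-\eta(X_t))-\frac{\lambda_t^2}{8}\Big)\ \Big|\ \mathcal F\Big]\le1. \tag{12}$$

Let $A$ be an $\mathcal F$-measurable index set and let $u,l>0$. Taking $\lambda_t=\pm4u/l$ on $A$ and zero elsewhere yields

$$P\big(|D(A)|\ge u,\ K(A)\le l\big)\le2e^{-2u^2/l}. \tag{13}$$
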